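# Communication versus Search when Only the Agent Knows the Catalog

Claude

*Autonomous unpublished manuscript*

## Abstract

We study product recommendation when only the user knows her preferences and only an AI agent knows the catalog of $N$ products. The two may talk for any number of rounds. Preferences and products are unit vectors, and loss is squared distance. Our main result determines the worst-case exchange rate between communication and search. Suppose the dimension is $\omega(\log N)$ and the agent may display $n=N^\alpha$ products, with $0<\alpha<1$. Finding a product whose loss is within a factor $C$ of the best, with losses below $1/N$ rounded up, requires exactly $(1+o(1))\big(\frac{C}{C-1}\big)^2\log\frac Nn$ nats from the user. The same argument gives the leading constant in the asymmetric communication complexity of high-dimensional approximate near neighbor search.

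When products are i.i.d. and independent of the user, any conversation can be replaced by one message and one list. The price is a constant-factor larger catalog, a logarithmically longer list and a small loss in success probability. For uniform preferences and exponentially many uniform products, this yields the limiting optimal rational inattention payoff over all conversations, and the exact cost threshold below which both communication and search are indispensable.

## 1 Introduction

A customer who asks an AI agent for headphones knows what she likes but not what is for sale. The agent is in the opposite position. The customer can close this gap by describing her preferences or by inspecting products, and both take attention. How much description replaces a given amount of inspection, and when does she need both?

Dong, Jhunjhunwala and Kanoria [2025] formalize this trade-off for one noisy message followed by one list. When the agent samples the list from its posterior, they find a regime in which communication and search must be combined. Their follow-up [Dong et al., 2026] shows that this regime disappears once the sampling distribution is optimally tilted: only the cheaper channel is used. In both papers every point of the feature sphere is a product, so the agent knows nothing that the user does not.

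This paper gives the agent a finite, private catalog and optimizes over all conversations. We obtain three results.

1. For arbitrary catalogs in high dimension, we find the exact leading-order rate at which communication replaces search (Theorem 2.1).
2. For i.i.d. products that are independent of the user, we show that extra rounds are worth no more than a constant-factor increase in the catalog and a logarithmic increase in the list, up to a small loss. This holds for every utility function (Theorem 2.3).
3. We solve the spherical model with an exponentially large random catalog. Below an explicit switching curve, every asymptotically optimal conversation combines communication and search (Theorem 2.4).

**Related Work:** Our costs follow the rational inattention framework [Sims, 2003], which Castro et al. [2023] also apply to human-AI interaction. Allu and Kagan [2026] give experimental evidence that chat users are hampered by not knowing the catalog.

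Our model is a form of asymmetric communication complexity [Miltersen et al., 1998]. Andoni, Indyk and Pătraşcu [2006] show that for $(1+\epsilon)$-approximate near neighbor search, either the querier sends $\Omega(\epsilon^{-2}\log N)$ bits or the database sends $\Omega(N^{1-\delta})$ bits. Closest to our main result is Andoni et al. [2017]. There, $(C/(C-1))^2$ appears as the space exponent of a data structure with $N^{o(1)}$ query time, with matching lower bounds for hashing-based structures and for one or two probes. Simulating $N^{o(1)}$ probes does not give logarithmic communication, and those lower bounds do not cover general protocols. To our knowledge, the communication constant was not known in either direction. One-way rate trade-offs for random databases appear in Westover and O'Sullivan [2008], and Hadar et al. [2019] show that interaction does not help in estimating correlations.

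Our protocol combines stochastic localization [Eldan, 2013] with tempered exponential weights [Dalalyan and Tsybakov, 2008]. It is compressed by rejection sampling in segments [Harsha et al., 2010, Barak et al., 2013], much as in diffusion-based compression [Theis et al., 2022]. Our lower bound uses the standard planted instance and hypercontractivity [Panigrahy et al., 2010, Andoni et al., 2017]. The idea that a short message can make only a few independent coordinates atypical comes from presampling [Unruh, 2007, Coretti et al., 2018].

## 2 Modeling the conversation and obtaining the optimal trade-off

The user holds $h\in\mathcal S^{d-1}$ and the agent holds a catalog $\Theta=(\theta_1,\dots,\theta_N)$ of points of $\mathcal S^{d-1}$, where $N\ge2$. Utility is $\langle h,\theta\rangle$, and loss is $\ell(\theta)=\|h-\theta\|^2=2(1-\langle h,\theta\rangle)$. Write $\ell^*=\min_i\ell(\theta_i)$. The parties share a random seed, independent of the inputs, which includes all of the agent's randomness. Logarithms are natural. A *conversation of length $n$* has $n$ turns.

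**Communication:** In each turn the user first sends a message, possibly empty. It may depend on $h$, the seed, the history and private randomness. The conversation *uses $a$ nats* if her messages are prefix-free binary strings whose total length is always at most $a/\log 2$. It is *one-shot* if only her first message is nonempty.

**Recommendation:** The agent then replies with "yes", "no", or an index $i\in[N]$. In the last case $\theta_i$ is displayed exactly. Since yes/no replies can spell any text, this allows clarifying questions and summaries of the catalog.

**Selection (or Search):** At the end the user takes the best displayed product. Her utility is $-1$ if none was displayed. The transcript $\Pi$ consists of the seed and everything said or displayed.

**Objective:** We consider two objectives. For arbitrary inputs, fix a factor $C>1$ and a tolerance $\tau\in(0,1/C]$. The conversation *succeeds* if it displays a product with

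$$\ell(\theta)\le C\max(\ell^*,\tau).$$

For independent random inputs we allow arbitrary message spaces and use the payoff

$$\mathcal P=\mathbb E[\text{utility of the selected product}]-\lambda_c I(h;\Pi)-\lambda_s\log n .$$

The mutual information $I(h;\Pi)$ is the expected KL divergence between the agent's posterior and prior. For one message and one list, $\mathcal P$ is therefore the objective of Dong et al. [2025].

### 2.1 Main Results

**Theorem 2.1 (Exchange rate).** *Fix $C>1$ and $\varepsilon\in(0,1)$. Put $\gamma=1-1/C$ and $\Lambda=2+\log(N/\tau)$. There is a constant $K=K(C,\varepsilon)$ such that the following hold.*

*(a) For every $d$ and $1\le k\le N$, some conversation of length at most $k\Lambda^K$ uses at most*

$$(1+\varepsilon)\,\gamma^{-2}\log(N/k)+K\log\Lambda$$

*nats and succeeds on every input with probability at least $1-\varepsilon$. In it, the agent only displays products.*

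*(b) For $d\ge K\log N$, there is an input distribution on which every conversation of length $n\le N$ that uses at most $(1-\varepsilon)\gamma^{-2}\log(N/n)$ nats succeeds with probability at most $K(n/N)^{1/K}\log N$.*

In particular, take $n=N^\alpha$ with $\alpha\in(0,1)$ fixed, $\tau=1/N$ and $d=\omega(\log N)$. The least communication that guarantees any fixed success probability in $(0,1)$ is

$$a=(1+o(1))\Big(\frac{C}{C-1}\Big)^2\log\frac Nn. \tag{1}$$

The idea behind (a) is as follows. The user gradually reveals $h$ through Gaussian noise, and the agent weights each product by its likelihood raised to a power $u$. Let $z$, $V$ and $Q$ be the mean, variance and average loss of the weighted catalog, so that $Q=V+\|h-z\|^2$. Displayed samples tell the user approximately where $z$ is. She can then transmit at cost rate $\|h-z\|^2/2$, while the log-probability of the best product drifts at rate

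$$\frac{u(Q-\ell^*)-u^2V}{2}=u^2\,\frac{\|h-z\|^2}{2}+\frac u2\big((1-u)Q-\ell^*\big).$$

For $u=\gamma$, the last term is nonnegative until the average sample is already good enough. Each nat thus buys at least $\gamma^2$ nats of progress, whatever the shape of the catalog. Appendix A proves (a), and Appendix C proves (b) and the following consequences.

**Corollary 2.2 (Near neighbor search).**

*(a) Fix $C>1$ and $\alpha\in(0,1)$, and let $\omega(\log N)\le d\le N^{o(1)}$. Alice holds a point of $\{0,1\}^d$. Bob holds $N$ points and may send $N^\alpha$ bits. With shared randomness and error at most $1/20$, they must decide whether some point of Bob's is within a given Hamming radius of Alice's, or all are beyond $C$ times that radius. For the worst radius, the optimal number of bits sent by Alice is $(1+o(1))\big(\frac C{C-1}\big)^2(1-\alpha)\log_2N$.*

*(b) Fix $c>1$ and $\varepsilon\in(0,1)$. Any $N$ points in the Euclidean unit ball admit a real-RAM data structure with space $O(dN+N^{c^4/(c^2-1)^2+\varepsilon})$ and query time $d(\log N)^{O(1)}$. For each query in the ball, with probability at least $1-\varepsilon$ it returns a point at distance at most $c\max(\text{nearest distance},1/N)$.*

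Part (b) reduces the $dN^{o(1)}$ query time of Andoni et al. [2017] to $d$ times a polylogarithm, at the price of $\varepsilon$ in the exponent and the stated tolerance.

The lower bound rests on a structural lemma, which also gives a general reduction to one round.

**Theorem 2.3 (Reduction to one message and one list).** *Let preferences and products take values in arbitrary standard Borel spaces, with products i.i.d. and independent of $h$. Let $\varepsilon\in(0,1)$ and $L=\lceil32\varepsilon^{-1}\log(1/\varepsilon)\rceil$. For every conversation of length $n$ about $N$ products, there is a one-shot conversation about $LN$ products with these properties.*

- *It has the same value of $I(h;\Pi)$, and it uses $a$ nats if the original does.*
- *It displays a random number of products, at most $Ln\log(N+2)$ in expectation.*
- *For every measurable set $G$, its probability of displaying some $\theta$ with $(h,\theta)\in G$ is at least that of the original minus $2\varepsilon$.*

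For the last result, define

$$\psi(x)=-\tfrac12\log(1-x^2),\qquad U(\rho,w,x)=\rho w+\sqrt{1-\rho^2}\sqrt{1-w^2}\,x .$$

**Theorem 2.4 (Optimal payoff).** *Fix $\beta,c_c,c_s>0$. Let $h$ and $N=\lceil e^{\beta d}\rceil$ products be independent and uniform on $\mathcal S^{d-1}$, and let $\lambda_c=c_c/d$ and $\lambda_s=c_s/d$.*

*(a) As $d\to\infty$, the supremum of $\mathcal P$ over all conversations converges to*

$$\mathrm{OPT}=\max_{\rho,w,x\in[0,1)}\ U(\rho,w,x)-c_c\psi(\rho)-c_s\psi(x)\quad\text{s.t.}\quad\psi(w)+\psi(x)\le\beta. \tag{2}$$

*One von Mises–Fisher message followed by one list attains this limit.*

*(b) Put $s=\sqrt{1-e^{-2\beta}}$ and*

$$c^*=\frac{c_s s^2}{\max(s^2,\,1-c_ss)}.$$

*Every sequence of conversations with $\mathcal P\to\mathrm{OPT}$ has $\liminf d^{-1}\log n>0$. If $c_c<c^*$, every such sequence also has $\liminf d^{-1}I(h;\Pi)>0$. If $c_c\ge c^*$, search without communication attains $\mathrm{OPT}$.*

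Theorems 2.3 and 2.4 are proved in Appendices B and D.

## 3 Main Insights

**The price of a shorter list:** By (1), each halving of the list costs asymptotically $(C/(C-1))^2$ bits of description in the worst case. This is 4 bits for a user who accepts twice the best loss, and 121 bits for one who insists on being within 10%. No questioning strategy improves this rate, and no catalog forces a worse one.

**What dialogue is for:** When products are i.i.d. from a known distribution, independently of the user, she can simulate the agent with an imaginary catalog. This is how Theorem 2.3 is proved. For arbitrary catalogs, displayed products tell her which distinctions are worth describing, and this feedback can be essential.

**Proposition 3.1.** *Fix $C>1$ and $\alpha\in(0,1)$, and let $d\ge2$, $n=N^\alpha$ and $\tau=e^{-\log^2N}$. A one-shot conversation that succeeds with probability at least $1/2$ on every input needs $\Omega(\log^2N)$ nats. With dialogue, $O(\log N)$ nats suffice.*

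**Balanced regime:** When $c_c<c^*$, the user sends a message of precision $\kappa=d\rho/(1-\rho^2)$. The agent displays about $e^{d\psi(x)}$ products whose alignment with the message is at least $w$. Here the need for both channels comes from the finite catalog. The agent cannot offer a product equal to the message, so the available products differ in features the user has not described, and inspecting them has first-order value.

**Search-only regime:** When $c_c\ge c^*$, communication brings no asymptotic gain. If $c_ss<1-s^2$, then $c^*<c_s$. Browsing the whole catalog can therefore be optimal even when communication is cheaper per nat.

**No communication-only regime:** For every finite $\beta$, an optimal conversation has exponential length. The communication-only regime of Dong et al. [2026] does not survive any exponential size of the random catalog.

**Limitations:** The results are first-order asymptotics for an idealized user, and the exponent $K$ is not optimized. We do not determine the worst-case rate when $d=O(\log N)$, where Theorem 2.1(a) still applies but need not be tight.

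## A Proof of Theorem 2.1(a)

Auxiliary notation is local to each appendix. This proof uses only $\|h\|,\|\theta_i\|\le1$.

Choose $u\in(0,\gamma)$ and $\delta\in(0,\varepsilon/6)$ with

$$\frac{(1+\delta)(1+3\delta)}{(1-\delta)u^2}\le\frac{1+\varepsilon}{\gamma^2}.$$

Choose $C'\in(1,C)$ with $g:=1-u-1/C'>0$. Large constants $K_1,\dots,K_4$ will be chosen in that order. They and all implied constants depend only on $C$ and $\varepsilon$.

Fix an input and let $*$ index a best product. Put $r=\max(\ell^*,\tau)$, $y_i=\theta_i-h$ and $\ell_i=\|y_i\|^2\le4$.

### A.1 An idealized process

Let $H=K_1\Lambda$, $\eta=\Lambda^{-K_2}$, $t_j=(1+\eta)^j-1$ and $\Delta_j=t_{j+1}-t_j=\eta(1+t_j)$. Let $J$ be the first index with $t_J\ge H/\tau$, so that $J=O(\Lambda/\eta)$. Define

$$Y_0=0,\qquad Y_{j+1}=Y_j+\Delta_jh+\xi_j,$$

with independent $\xi_j\sim\mathcal N(0,\Delta_jI_d)$. Writing $B_j=\sum_{l<j}\xi_l$, define distributions on the catalog by

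$$\mu_j(i)\ \propto\ \exp\Big(u\langle Y_j,\theta_i\rangle-\frac{ut_j}2\|\theta_i\|^2\Big)\ \propto\ \exp\Big(u\langle B_j,y_i\rangle-\frac{ut_j}2\ell_i\Big).$$

Let $z_j=\mathbb E_{\mu_j}\theta$, $x_j=z_j-h$, $Q_j=\mathbb E_{\mu_j}\ell$ and $V_j=Q_j-\|x_j\|^2$. Let $T$ be the first $j$ with $Q_j\le C'r$ or $\mu_j(*)\ge1/k$.

**Lemma A.1.** *With probability at least $1-3\delta$, we have $T\le J$, $\Delta_jQ_j\le1$ for all $j<T$, and*

$$\frac12\sum_{j<T}\Delta_j\|x_j\|^2\le u^{-2}\log(N/k)+O(1).$$

*Proof.* Let $J'\le J$ be the first index with $t_{J'}\ge H/r$, and put $\Lambda_1=\Lambda+\log(1/\eta)$. Implied constants in this proof do not depend on $K_2$.

*Step 1: the steps are small.* By Gaussian tails and a union bound, with probability at least $1-\delta$,

$$|\langle B_j,y_i\rangle|\le t_j\ell_i/4+2\log(2NJ/\delta)\qquad\text{for all } i \text{ and all } j\le J.$$

Work on this event. For $j<J'$ we have $t_j\ell^*<H$, so comparing the weights of $i$ and $*$ gives $\mu_j(i)\le\exp(-ut_j\ell_i/4+O(\Lambda_1))$. Once $t_j\ell_i$ exceeds a large multiple of $\Lambda_1$, this is at most $N^{-1}e^{-ut_j\ell_i/8}$. Hence $\mathbb E_{\mu_j}(t_j\ell)^2=O(\Lambda_1^2)$.

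Put $e_j=\Delta_j^2\,\mathbb E_{\mu_j}\ell^2$. Then $\sum_{j<J'}e_j=O(J\eta^2\Lambda_1^2)=O(\eta\Lambda_1^3)$. Since $\Lambda\ge2$, taking $K_2$ large gives

$$\sum_{j<J'}e_j\le(1-u)^2,\qquad\text{and hence}\qquad\Delta_jQ_j\le1-u\quad(j<J'). \tag{3}$$

*Step 2: the probability of the best product.* We have exactly

$$\log\frac{\mu_{j+1}(*)}{\mu_j(*)}=u\langle\xi_j,y_*-x_j\rangle-\frac{u\Delta_j\ell^*}2-\log W_j,\qquad W_j=\mathbb E_{\mu_j}e^{u\langle\xi_j,y-x_j\rangle-u\Delta_j\ell/2}.$$

The conditional mean of $W_j$ given the past is $\bar W_j=\mathbb E_{\mu_j}e^X$, where

$$X=\frac{\Delta_j}2\big(u^2\|y-x_j\|^2-u\ell\big).$$

Since $\|y-x_j\|^2\le\ell/u+\|x_j\|^2/(1-u)$, (3) gives $X\le1$ for $j<J'$. Also $|X|\le\Delta_j(\ell+Q_j)$, so $\mathbb E_{\mu_j}X^2\le4e_j$. Using $e^X\le1+X+X^2$ for $X\le 1$, we get

$$\log\bar W_j\le\frac{\Delta_j}2(u^2V_j-uQ_j)+4e_j\qquad(j<J').$$

By Ville's inequality, a nonnegative martingale started at 1 ever exceeds $1/\delta$ with probability at most $\delta$. Apply this to $\prod_jW_j/\bar W_j$, and to the Gaussian exponential martingale of $-\frac g8\sum_j\langle\xi_j,y_*-x_j\rangle$. Except with probability $2\delta$, for all $m$,

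$$\sum_{j<m}\log\frac{W_j}{\bar W_j}\le\log\frac1\delta,\qquad \sum_{j<m}\langle\xi_j,y_*-x_j\rangle\ge-\frac g{16}\sum_{j<m}\Delta_j\|y_*-x_j\|^2-\frac8g\log\frac1\delta .$$

For $j<T$ we have $\ell^*\le r<Q_j/C'$, and so $\|y_*-x_j\|^2\le4Q_j$. Combine these bounds and substitute $V_j=Q_j-\|x_j\|^2$. For every $m\le\min(T,J')$,

$$\log\big(N\mu_m(*)\big)\ge\sum_{j<m}\Delta_j\Big(\frac{u^2}2\|x_j\|^2+\frac{ug}4Q_j\Big)-4-\Big(1+\frac8g\Big)\log\frac1\delta. \tag{4}$$

*Step 3: conclusion.* If $T\ge J'$, the sum in (4) at $m=J'$ is at least $ug\,rt_{J'}/4\ge ugH/4$. The left side is at most $\log N$, so this is impossible for large $K_1$. Thus $T<J'$.

If $T=0$ there is nothing more to prove. Otherwise apply (4) at $m=T-1$, where $\mu_m(*)<1/k$. The remaining term $j=T-1$ is bounded by (3). ∎

### A.2 Replacing means by samples

At each $j\le J$, draw a sample $S_j$ of $k'=\lceil K_3kJ\rceil$ independent products from $\mu_j$. Let $\hat z_j$ be its mean, and put $b_j=\Delta_j\|h-\hat z_j\|^2/2$.

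Condition on a path $(Y_j)$ satisfying Lemma A.1. The quantity $\sum_{j<T}\Delta_j\|\hat z_j-z_j\|^2$ has mean $\sum_{j<T}\Delta_jV_j/k'\le1/K_3$. Call a product *acceptable* if its loss is at most $Cr$. By Markov's inequality and the definition of $T$, each draw from $\mu_T$ is acceptable with probability at least $\min(1/k,1-C'/C)$. For large $K_3$, except with probability $2\delta$, the quantity above is at most 1 and $S_T$ contains an acceptable product.

Use $\|v+v'\|^2\le(1+\delta)\|v\|^2+(1+1/\delta)\|v'\|^2$. With probability at least $1-5\delta$ overall, $T\le J$, the sample $S_T$ contains an acceptable product, and

$$b_j\le2\quad(j<T),\qquad\sum_{j<T}b_j\le\bar b:=(1+\delta)u^{-2}\log(N/k)+O(1). \tag{5}$$

### A.3 Transmitting the process

Call the Markov chain $(j,Y_j,S_j)$ the *true chain*. The *proposal chain* has the same sampling rule, but moves by

$$Y_{j+1}=Y_j+\Delta_j\hat z_j+\zeta_j,\qquad\zeta_j\sim\mathcal N(0,\Delta_jI_d).$$

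The agent can run the proposal chain without knowing $h$.

Let $\Gamma=K_4\log\Lambda$. A *segment* started at index $j_0$ ends at the first $j_1\ge j_0$ such that $j_1=J$ or $b_{j_0}+\dots+b_{j_1}>\Gamma$. This is a stopping time, and $\sum_{j_0\le j<j_1}b_j\le\Gamma$. The likelihood ratio $Z$ of the true segment law $P$ to the proposal segment law $P_0$ satisfies

$$\log Z=\sum_{j_0\le j<j_1}\big(\langle h-\hat z_j,\zeta_j\rangle-b_j\big).$$

Under $P$ this equals $\sum(b_j+\langle h-\hat z_j,\xi_j\rangle)$. Its martingale part has conditionally Gaussian increments of total variance at most $2\Gamma$. Therefore

$$P\big(Z>e^{(1+\delta)\Gamma}\big)\le e^{-\delta^2\Gamma/4}. \tag{6}$$

The agent first displays $S_0$. The parties then play $R=\lfloor\bar b/(\Gamma-2)\rfloor+1$ rounds, as follows.

1. The agent runs $M=\lceil e^{(1+2\delta)\Gamma}\rceil$ independent proposal chains from the current state to index $J$. It reads the $\zeta_j$ from the seed and displays every sample.
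2. From the displays and the seed, the user computes each copy's segment and its ratio $Z$. She accepts each copy independently with probability $\min(1,Ze^{-(1+\delta)\Gamma})$.
3. She names the first accepted copy, or the first copy if none is accepted, together with its end index. Its end state becomes the current state.

For $\Gamma\ge3$ we have $R=O(\Lambda)$, uniformly in $K_4$. Also $\log J=O(\log\Lambda)$. We can therefore choose $K_4$ so that

$$\Gamma\ge2/\delta,\qquad\log(4(J+1))\le\delta\Gamma,\qquad e^{-\delta^2\Gamma/4}+\exp(-e^{\delta\Gamma}/2)\le\delta/R .$$

*Success.* By (6), the measure $\min(P,e^{(1+\delta)\Gamma}P_0)$ has mass $p\ge1-e^{-\delta^2\Gamma/4}\ge1/2$. The first accepted segment follows this measure normalized, which is within $1-p$ of $P$ in total variation. No copy is accepted with probability at most $\exp(-e^{\delta\Gamma}/2)$. Thus the rounds can be coupled to $R$ consecutive segments of the true chain, with total error at most $\delta$.

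On the event (5), a segment ending at $j_1<T$ has $\sum_{j_0\le j<j_1}b_j>\Gamma-2$. Since $R(\Gamma-2)>\bar b$, the segments reach $T$, and $S_T$ is displayed. The failure probability is at most $6\delta\le\varepsilon$.

*Costs.* Each round uses at most $\log(2M(J+1))\le(1+3\delta)\Gamma$ nats. The total is at most

$$\frac{1+3\delta}{1-\delta}\,\bar b+(1+3\delta)\Gamma\le(1+\varepsilon)\gamma^{-2}\log(N/k)+O(\log\Lambda).$$

The number of displays is at most $k'(1+RMJ)=k\Lambda^{O(1)}$. ∎

## B A filter lemma and proof of Theorem 2.3

Let the products be i.i.d. with law $\sigma$ and independent of $h$. For $t<n$, let $\Pi_t$ be the transcript just before reply $t+1$, and let $\Pi_n=\Pi$. Let $\mathcal F_t$ be generated by $(h,\Pi_t)$.

**Lemma B.1.** *For every conversation of length $n$ there are times $T_i\in[n]\cup\{\infty\}$, determined by $(\Pi,\theta_i)$, and functions $0=f_0\le f_1\le\dots\le f_n\le1$ of a product, with $f_t$ determined by $\Pi_{t-1}$, such that:*

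*(i) If $i$ is displayed by turn $t$, then $T_i\le t$. The measure $\mathbb P(\theta_i\in\cdot,\,T_i=\infty\mid\mathcal F_n)$ is at most $16\sigma$.*

*(ii) $N\,\mathbb E\int f_n\,d\sigma\le n\log(N+2)$.*

*(iii) For every measurable $g\ge0$ and every random $S\in\{0,\dots,n\}$ with $\{S\ge t\}\in\mathcal F_{t-1}$ for all $t\in[n]$,*

$$\mathbb E\sum_ig(h,\theta_i)\mathbf 1\{T_i\le S\}\le32N\,\mathbb E\int g(h,\theta)f_S(\theta)\,\sigma(d\theta).$$

*Proof. Step 1: the conditional law of the catalog.* Given $\mathcal F_t$, the undisplayed products follow their product measure conditioned on the set $E_t$ of values consistent with the first $t$ replies. The set $E_t$ is determined by $\Pi_t$. This follows by induction: a user message leaves the conditional law unchanged, a reply symbol conditions on an event, and a display takes a section.

Let $D_t$ be minus the logarithm of the product measure of $E_t$. A reply symbol raises its expectation by the symbol's conditional entropy, which is at most $\log(N+2)$. Revealing a new $\theta_i$ subtracts the logarithm of its conditional density with respect to $\sigma$, whose expectation is a nonnegative KL divergence. Hence $\mathbb ED_n\le n\log(N+2)$.

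*Step 2: few products are exposed.* Let $M_{i,t}$ be the conditional $\sigma$-density of $\theta_i$ given $\mathcal F_t$, set to zero once $i$ is displayed. Put

$$\Phi_{i,t}=\Big\{\theta:\max_{l\le t}M_{i,l}(\theta)\ge16\Big\}.$$

Let $T_i$ be the first $t$ at which $i$ has been displayed or $\theta_i\in\Phi_{i,t}$. The measure $\mathbb P(\theta_i\in\cdot,\,T_i>t\mid\mathcal F_t)$ has density $H_{i,t}=M_{i,t}\mathbf 1_{\Phi_{i,t}^c}\le16$. This proves (i).

Let $p_i=\mathbb P(T_i\le n)$. Since $\Phi_{i,0}$ is empty,

$$p_i\ge\sum_t\mathbb E\int_{\Phi_{i,t}\setminus\Phi_{i,t-1}}M_{i,t}\,d\sigma\ge16\,\mathbb E\,\sigma(\Phi_{i,n}).$$

So the event that $i$ is never displayed, $\theta_i\in\Phi_{i,n}$ and $M_{i,n}(\theta_i)<8$ has probability at most $8\,\mathbb E\sigma(\Phi_{i,n})\le p_i/2$. Consequently

$$\frac{p_i}2\le\mathbb P(i\text{ is displayed})+\mathbb E\int M_{i,n}\mathbf 1\{M_{i,n}\ge8\}\,d\sigma .$$

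We have $M\mathbf 1\{M\ge8\}\le M\log M-M+1$. For undisplayed $i$, the last integral is therefore at most the KL divergence of the conditional marginal of $\theta_i$ from $\sigma$. These marginal divergences sum to at most the joint divergence from the product measure, which is $D_n$. Thus

$$\sum_ip_i\le2n+2n\log(N+2)\le4n\log(N+2).$$

*Step 3: the filter.* Define

$$r_{i,t}(\theta)=H_{i,t-1}(\theta)-\mathbb E[H_{i,t}(\theta)\mid\mathcal F_{t-1}].$$

This is the density of $\mathbb P(\theta_i\in\cdot,\,T_i=t\mid\mathcal F_{t-1})$, so we may take it nonnegative. It depends only on $\Pi_{t-1}$. Indeed, $H_{i,t}$ is determined by $\Pi_{t-1}$ and reply $t$ with its display, whose conditional law does not depend on $h$. Put

$$A_{i,t}=\sum_{l\le t}r_{i,l},\qquad f_t=\frac1N\sum_i\min(A_{i,t}/16,\,1).$$

Since $\mathbb E\int A_{i,n}\,d\sigma=p_i$, (ii) follows.

The left side of (iii) equals $\sum_i\mathbb E\int g(h,\theta)A_{i,S}(\theta)\,\sigma(d\theta)$. Fix $i$ and $\theta$, and omit them from the notation. Telescoping gives

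$$\mathbb E\Big[\sum_{l\ge t}r_l\,\Big|\,\mathcal F_{t-1}\Big]\le H_{t-1}\le16 .$$

Let $R$ be the first $t$ with $A_t>16$. The event $\{R=t\le S\}$ belongs to $\mathcal F_{t-1}$, and on it $(A_S-16)_+\le\sum_{l\ge t}r_l$. Hence

$$\mathbb E[(A_S-16)_+\mid h]\le16\,\mathbb P(A_S>16\mid h)\le\mathbb E[\min(A_S,16)\mid h].$$

Thus $\mathbb E[A_S\mid h]\le32\,\mathbb E[\min(A_S/16,1)\mid h]$. Multiply by $g(h,\theta)$, integrate and sum over $i$ to obtain (iii). ∎

**Proof of Theorem 2.3.** Draw an imaginary catalog of $N$ products from the seed. The user plays the original conversation against it and sends all her messages at once. The agent reconstructs the transcript $\Pi$. It then displays each of its $LN$ real products $\theta$ independently with probability $f_n(\theta)$.

The number of nats is unchanged. So is the information cost, because the imaginary catalog is independent of $h$ given $\Pi$, by Step 1. The bound on the list size is (ii).

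Given $G$, let $X_t=N\int\mathbf 1_G(h,\theta)f_t(\theta)\,\sigma(d\theta)$. This is nondecreasing in $t$ and $\mathcal F_{t-1}$-measurable. Let $S$ be the last $t$ with $X_t\le\varepsilon/32$. By (i) and (iii), the original conversation displays some $\theta$ with $(h,\theta)\in G$ with probability at most

$$\mathbb P(S<n)+32\,\mathbb EX_S\le\mathbb P(X_n>\varepsilon/32)+\varepsilon .$$

Given $(h,\Pi)$, the new list contains such a product with probability at least $1-e^{-LX_n}$. This is at least $1-\varepsilon$ when $X_n>\varepsilon/32$. ∎

## C Lower bounds and consequences

**Proof of Theorem 2.1(b).** Choose $s\in(\gamma,1)$ with $s^{-2}>(1-\varepsilon)\gamma^{-2}$. Then choose $\delta\in(0,1/2)$ with $C(1-s+\delta)<1-\delta$.

Let $\sigma$ be uniform on $\{\pm d^{-1/2}\}^d$. Draw the products independently from $\sigma$, and draw a uniform index $i^*$. Obtain $h$ by flipping each coordinate of $\theta_{i^*}$ independently with probability $(1-s)/2$. Call this the planted law $\mathbb P_1$.

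By Hoeffding's inequality, except with probability $Ne^{-d\delta^2/2}\le1/N$, we have $\langle h,\theta_{i^*}\rangle\ge s-\delta$ and $\langle h,\theta_i\rangle\le\delta$ for all $i\ne i^*$. On this event, success requires displaying $i^*$.

Let $\mathbb P_0$ be the law under which $h\sim\sigma$ is independent of the catalog, and apply Lemma B.1 under $\mathbb P_0$. Given $i^*=i$, the planted law has density $g(h,\theta_i)$ with respect to $\mathbb P_0$, where $g(h,\theta)=\prod_{j=1}^d(1+s\,d\,h^{(j)}\theta^{(j)})$. Integration against $g$ is the noise operator $\mathsf T_s$. By (iii) with $S=n$,

$$\mathbb P_1(T_{i^*}\le n)\le32\,\mathbb E_0[\mathsf T_sf_n(h)].$$

The Bonami–Beckner inequality states that $\|\mathsf T_sf\|_q\le\|f\|_p$ for $q>1$ and $p=1+s^2(q-1)$ [O'Donnell, 2014, Chapters 9–10]. Since $q/p\to s^{-2}$ as $q\to\infty$, we can fix $q$ and $\eta\in(0,1)$ with $(1-\eta)q/p>(1-\varepsilon)\gamma^{-2}$.

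Put $\nu=n/N$, and let $E$ be the event $\int f_n\,d\sigma\le\nu^{1-\eta}$. By (ii), $\mathbb P_0(E^c)\le\nu^\eta\log(N+2)$. On $E$ we have $\|\mathsf T_sf_n\|_q^q\le\nu^{(1-\eta)q/p}$, because $0\le f_n\le1$.

Fix the seed and the catalog, which are independent of $h$. If the user sends $a$ nats, at most $e^a$ transcripts remain possible. Summing over them gives

$$\mathbb E_0\big[(\mathsf T_sf_n(h))^q\mathbf 1_E\big]\le e^a\nu^{(1-\eta)q/p}.$$

By Jensen's inequality and $\mathsf T_sf_n\le1$,

$$\mathbb P_1(T_{i^*}\le n)\le32\Big(\nu^\eta\log(N+2)+\big(e^a\nu^{(1-\eta)q/p}\big)^{1/q}\Big). \tag{7}$$

Since $e^a\le\nu^{-(1-\varepsilon)/\gamma^2}$, the last term is at most a fixed positive power of $\nu$. Displaying $i^*$ implies $T_{i^*}\le n$, which completes the proof. ∎

**Proof of Corollary 2.2.** (a) On $\{\pm d^{-1/2}\}^d$, loss is $4/d$ times Hamming distance. With $\tau=1/(Cd)$, success is equivalent to $\ell\le C\ell^*$. A display takes $d$ bits to transmit. So Theorem 2.1(a), with $k=\lfloor N^\alpha/(d\Lambda^K)\rfloor$ and $\varepsilon$ arbitrarily small, gives the upper bound.

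For the lower bound, view a protocol as a conversation with yes/no replies, and append its answer to the transcript. Take the radius $(1-s+\delta)d/2$. With probability $1-o(1)$, $\mathbb P_1$ gives a yes-instance and $\mathbb P_0$ gives a no-instance. By Lemma B.1(i) and $\int g(h,\theta)\,\sigma(d\theta)=1$,

$$\mathbb P_1(\text{yes})\le\mathbb P_1(T_{i^*}\le n)+16\,\mathbb P_0(\text{yes}).$$

If Alice's communication is below the claimed value by a constant factor, (7) gives $19/20\le16/20+o(1)$, a contradiction.

(b) Use Appendix A with $C=c^2$, $k=1$, $\tau=1/(CN^2)$ and a sufficiently small accuracy parameter. Sample the seed and store its polylogarithmically many Gaussian vectors. Store the tree of all possible sequences of user messages, which has $O(e^a)$ nodes, where $a$ is the budget of Theorem 2.1(a). At each node, store pointers to its children and to the polylogarithmically many products displayed next. A query performs the user's computations along one path and returns the best product seen. ∎

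**Proof of Proposition 3.1.** The upper bound is Theorem 2.1(a). The lower bound is a standard augmented indexing argument. Let $q=\lceil4\sqrt C\rceil N$ and

$$m=\Big\lfloor\frac{\log(1/(16C\tau))}{2\log q}\Big\rfloor=\Theta(\log N).$$

Place $h$ on a great circle at angle $\sum_{j\le m}X_jq^{-j}$, with independent digits $X_j$ uniform on $\{0,\dots,N-1\}$. For a fixed $j$, let the catalog consist of the angles $\sum_{l<j}X_lq^{-l}+iq^{-j}$ for $0\le i<N$.

Product $X_j$ is within distance $q^{-j}/(4\sqrt C)$ of $h$, and all others are farther than $q^{-j}/4$. Success therefore requires displaying product $X_j$. By Fano's inequality for lists, the message carries at least $\frac12\log(N/n)-\log2$ nats about $X_j$, given the seed and the earlier digits. A one-shot message does not depend on $j$. Summing over $j$ with the chain rule gives $a=\Omega(\log^2N)$. ∎

## D Proof of Theorem 2.4

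### D.1 The optimization problem

Let $\bar x\in(0,s]$ maximize $x-c_s\psi(x)$ over $[0,s]$, and call the maximum $P_s$. This is the value of (2) at $\rho=w=0$. Put $c_0=(1-\bar x^2)/\bar x$. The first-order conditions give $c_0\ge c_s$, with equality unless $\bar x=s$. In both cases

$$c^*=\frac{c_s\bar x^2}{1-c_s\bar x}\le c_s .$$

**Lemma D.1.** *We have $\mathrm{OPT}=P_s$ if $c_c\ge c^*$, and $\mathrm{OPT}>P_s$ otherwise. In all cases, $\mathrm{OPT}>P_c:=\max_\rho(\rho s-c_c\psi(\rho))$.*

*Proof.* Let $P$ be the standard bivariate Gaussian law with correlation $\bar x$. Gaussian hypercontractivity states that $\mathbb E_P[F(X)G(Y)]\le\|F\|_{1/\lambda_1}\|G\|_{1/\lambda_2}$ whenever $\lambda_1,\lambda_2\in[0,1]$ and $(1-\lambda_1)(1-\lambda_2)\ge\bar x^2\lambda_1\lambda_2$ [O'Donnell, 2014, Chapter 11]. For another law $Q$, take $F$ and $G$ to be its marginal likelihood ratios raised to the powers $\lambda_1$ and $\lambda_2$. The variational formula for KL divergence gives

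$$D(Q\|P)\ge\lambda_1D(Q_1\|P_1)+\lambda_2D(Q_2\|P_2).$$

The choice $\lambda_1=1-c^*/c_0$ and $\lambda_2=c_s/c_0$ meets the condition with equality. Let $Q$ be Gaussian with mean $(\rho,w)$, variances $1-\rho^2$ and $1-w^2$, and correlation $x$. Its marginal divergences are $\psi(\rho)$ and $\psi(w)$, and

$$D(Q\|P)=\frac{\bar x-U(\rho,w,x)}{c_0}+\psi(\rho)+\psi(w)+\psi(x)-\psi(\bar x).$$

Rearranging gives

$$U-c^*\psi(\rho)-c_s\psi(x)\le P_s+(c_0-c_s)\big(\psi(w)+\psi(x)-\psi(\bar x)\big).$$

The last term is nonpositive at feasible points, since either $c_0=c_s$ or $\psi(\bar x)=\beta$. This settles the case $c_c\ge c^*$.

For $c_c<c^*$, take $\rho$ small, $v=\rho/(1-c_s\bar x)$, $w=\bar xv$ and $\psi(x)=\psi(\bar x)-\psi(w)$. This point is feasible, and $U=\bar x\big(\rho v+\sqrt{(1-\rho^2)(1-v^2)}\big)$. Its objective value is

$$P_s-\frac{\bar x(\rho-v)^2}2+\frac{c_s\bar x^2v^2}2-\frac{c_c\rho^2}2+O(\rho^4)=P_s+\frac{c^*-c_c}2\rho^2+O(\rho^4)>P_s .$$

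Finally, start from a point $(\rho,s,0)$ attaining $P_c$, and raise $x$ while keeping the constraint tight. Then $w=s-O(x^2)$, so the objective gains $\sqrt{(1-\rho^2)(1-s^2)}\,x-O(x^2)$. ∎

### D.2 Achievability

Let $\sigma$ be uniform on $\mathcal S^{d-1}$. A coordinate under $\sigma$ has density $\Theta(\sqrt d)\,e^{-(d-3)\psi(t)}$. Hence the cap where it exceeds $t$ has measure $e^{-d\psi(t)+o(d)}$, uniformly on compact subsets of $[0,1)$.

By continuity it suffices to treat points with $\psi(w)+\psi(x)<\beta$. The user sends $m$ with density proportional to $e^{\kappa\langle h,m\rangle}$, where $\kappa=d\rho/(1-\rho^2)$. Laplace's method gives $\langle h,m\rangle\to\rho$ in probability and $I(h;m)/d\to\psi(\rho)$.

With probability tending to one, at least $n=\lceil e^{d\psi(x)}\rceil$ products satisfy $\langle m,\theta\rangle\ge w$. The agent displays the first $n$ of them. Their directions orthogonal to $m$ are i.i.d. uniform and independent of their coordinates along $m$. So the best correlation with the orthogonal direction of $h$ tends to $x$ in probability, and that product's coordinate along $m$ tends to $w$. Its utility tends to $U(\rho,w,x)$.

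### D.3 Converse

We may assume $c_c\le c_s$. Otherwise, lowering $c_c$ to $c_s$ cannot decrease any payoff, and by Lemma D.1 it leaves OPT unchanged. Write $n=e^{\alpha d}$. Since $\mathrm{OPT}\ge0$, we may also assume $\alpha\le1/c_s$ and $I(h;\Pi)<\infty$.

Fix $\varepsilon\in(0,1)$ and apply the construction of Theorem 2.3, with filter $f=f_n$. Let $\hat U$ be the best utility in its list. Integrating over utility thresholds shows that the original expected utility is at most $\mathbb E\hat U+4\varepsilon$.

Let $p$ be the $\sigma$-density of $h$ given $\Pi$, and put $\iota=d^{-1}\log p(h)$. Since $p\log(1/p)\le1$, we have $\mathbb E\iota_+\le(I(h;\Pi)+1)/d$. Write $\mathrm{OPT}(\cdot)$ for the value of (2) as a function of $\beta$, and set

$$v_R=\mathrm{OPT}(\beta+2\varepsilon)+c_cR+c_s\alpha+4c_s\varepsilon .$$

We claim that for each fixed $R\ge\varepsilon$,

$$\mathbb P(\iota\le R,\ \hat U>v_R)\to0. \tag{8}$$

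By Lemma B.1(ii) and Markov's inequality, $\int f\,d\sigma\le e^{-d(\beta-\alpha-\varepsilon)}$ with probability tending to one. Given such a transcript, a union bound shows that the probability in (8) is at most

$$LNe^{Rd}\iint\varphi(h)f(\theta)\,\mathbf 1\{\langle h,\theta\rangle>v_R\}\,\sigma(dh)\,\sigma(d\theta), \tag{9}$$

where $\varphi=e^{-Rd}p\,\mathbf 1\{p\le e^{Rd}\}$. This function takes values in $[0,1]$ and has integral at most $e^{-Rd}$.

The double integral is linear in each of $\varphi$ and $f$. So each can be replaced in turn by the indicator of a set with the same mass, without decreasing the integral. The spherical rearrangement inequality [Baernstein and Taylor, 1976] states that, for a bounded nondecreasing function of $\langle h,\theta\rangle$, the integral over two sets of given measures is largest for concentric caps.

Consider independent uniform $h$ and $\theta$. Let $\rho$ and $w$ be the absolute values of their coordinates along the center of the caps, and let $x$ be the absolute correlation of their orthogonal parts. For large $d$, if they lie in their caps and $\langle h,\theta\rangle>v_R$, then

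$$\psi(\rho)\ge R-\varepsilon,\qquad\psi(w)\ge\beta-\alpha-2\varepsilon,\qquad U(\rho,w,x)>v_R .$$

Suppose in addition that $\psi(\rho)+\psi(w)+\psi(x)\le\beta+R+\varepsilon$. Subtracting gives

$$\psi(w)+\psi(x)\le\beta+2\varepsilon,\qquad\psi(\rho)+\psi(x)\le R+\alpha+3\varepsilon,\qquad\psi(x)\le\alpha+4\varepsilon .$$

Therefore

$$U\le\mathrm{OPT}(\beta+2\varepsilon)+c_c\big(\psi(\rho)+\psi(x)\big)+(c_s-c_c)\psi(x)\le v_R,$$

a contradiction. So $\psi(\rho)+\psi(w)+\psi(x)>\beta+R+\varepsilon$.

The variables $\rho,w,x$ are independent, with joint density at most $O(d^{3/2})e^{-(d-4)(\psi(\rho)+\psi(w)+\psi(x))}$. Thus (9) is $O(d^{3/2}e^{-\varepsilon d})$, which proves (8).

For $R>1/c_c$ we have $v_R>1$, and the event in (8) is empty. Apply (8) to the finitely many remaining positive multiples of $\varepsilon$. With probability tending to one, $\hat U\le v_{\iota_++\varepsilon}$. Taking expectations gives

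$$\mathcal P\le\mathrm{OPT}(\beta+2\varepsilon)+(4+c_c+4c_s)\varepsilon+o(1),$$

uniformly over conversations. By compactness, $\mathrm{OPT}(\beta+2\varepsilon)\to\mathrm{OPT}$ as $\varepsilon\to0$. This proves (a).

### D.4 Both channels are necessary

Suppose $\mathcal P\to\mathrm{OPT}$ and $d^{-1}\log n\to0$ along a subsequence. Raising $c_s$ does not change the limiting payoff of that subsequence. But as $c_s\to\infty$, the value of (2) tends to $P_c$, which is below OPT by Lemma D.1. This contradicts (a).

Likewise, suppose $c_c<c^*$ and $d^{-1}I(h;\Pi)\to0$ along a subsequence. Raising $c_c$ to $c^*$ leaves its limiting payoff unchanged, but lowers the value of (2) to $P_s<\mathrm{OPT}$. This again contradicts (a).

If $c_c\ge c^*$, Lemma D.1 and Section D.2 with $\rho=w=0$ give the last assertion. The message is then independent of $h$ and can be read from the seed. ∎
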